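# A 2.49-Approximation Algorithm for Semi-supervised Graph Clustering with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised graph clustering we are given a graph and $k$ disjoint nonempty sets of labeled vertices. These sets must be extended to $k$ clusters that cover the graph. Every edge joining two clusters and every nonadjacent pair within a cluster costs one unit.

Il'ev, Il'eva, and Morshinin obtained a 2-approximation algorithm for $k=2$. We give a deterministic polynomial time 2.49-approximation algorithm for the general problem, in which $k$ is part of the input. From it we derive a deterministic $(1+\varepsilon)$-approximation algorithm for every fixed $k$. Unless P = NP, no such scheme exists for unbounded $k$.

**Keywords:** Graph clustering · Semi-supervised clustering · Approximation algorithm · Performance guarantee

## 1 Introduction

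A clustering method groups objects by similarity. In the *semi-supervised* setting, examples from each group are known beforehand, and every other object must join one of these groups. We study the model in which similarity is given by a simple graph.

A *cluster graph* is a disjoint union of complete graphs. We identify it with the partition of its vertex set into components. For graphs $G_1,G_2$ on a common vertex set, $\rho(G_1,G_2)$ denotes the number of pairs adjacent in exactly one of them. This is a metric. Three problems will concern us.

**GC$_{\le k}$.** Given $G=(V,E)$ and $k$, minimize $\rho(G,M)$ over partitions $M$ of $V$ into at most $k$ clusters.

**SSGC$_k$.** Given $G=(V,E)$ and disjoint nonempty sets $Z_1,\dots,Z_k\subseteq V$, minimize $\rho(G,M)$ over partitions $M=\{C_1,\dots,C_k\}$ of $V$ with $Z_i\subseteq C_i$ for all $i$.

**SGC$_k$.** This is the case of SSGC$_k$ in which all $|Z_i|=1$.

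All three are NP-hard already for $k=2$ [17, 19].

For two clusters without labels, Bansal, Blum, and Chawla [4] obtained ratio 3 in 2004, and Coleman, Saunderson, and Wirth [10] obtained ratio 2 by local search in 2008. Randomized approximation schemes for GC$_{\le k}$ with fixed $k$ are due to Giotis and Guruswami [15] and to Karpinski and Schudy [18]. Their running times are at least exponential in $k$. In 2020, Il'ev, Il'eva, and Morshinin [17] gave a deterministic 2-approximation algorithm for SSGC$_2$. The theorem of [18] on dense fragile constraints also yields a randomized scheme for SSGC$_2$, if labeled vertices are treated like the multiway cut terminals there.

In 2026, Derakhshan et al. [11] studied GC$_{\le k}$ with unbounded $k$. They turned any $\alpha$-approximation for unrestricted clustering into a $(1+2\alpha+\varepsilon)$-approximation, which gives about 3.67 with the algorithm of [3]. Also in 2026, Cao and Xu [6] obtained ratio $2+\varepsilon$ under must-link and cannot-link constraints. Their algorithm may create clusters without labeled vertices, so it does not solve SSGC$_k$. We know of no earlier constant guarantee for SSGC$_k$ or SGC$_k$ with unbounded $k$.

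Our main result is a deterministic 2.49-approximation algorithm for SSGC$_k$ whose running time is bounded by one polynomial for all $k$ (Theorem 1). For fixed $k$ we lower the ratio to $1+\varepsilon$, still deterministically (Theorem 2). Thus the theorem of [17] is improved in both the ratio and the number of clusters, although we do not reach ratio 2 for unbounded $k$. The polynomials have very large degree, and the results are theoretical.

We first compute a coarse partition that cuts few of the edges kept by an unknown optimal solution. A class of this partition may contain many labeled sets or none. We then split its classes and pack the pieces around the labeled sets almost optimally.

Several tools are borrowed. The first stage uses pivot rounding with a triangle analysis [1, 8], covariance inequalities [5, 14], and the round-or-cut method (see [9]). A shared random threshold also appears in [3], and averaging over must-link sets appears in [6]. The second stage uses size classes as in scheduling [2]; scheduling was applied to unlabeled clustering in [11]. Theorem 2 follows the strategy of [18] of fixing the clear-cut vertices first.

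## 2 Problem SSGC$_k$

### 2.1 Notation and Auxiliary Propositions

Let $n=|V|$. We write $e(X)$ for the number of edges inside $X$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$.

The sets $Z_i$ are *seeds*, and vertices outside them are *free*. A *block* is a seed or a single free vertex. A partition is *admissible* if it splits no seed.

Fix an optimal solution $M^*$ and put $\mathrm{OPT}=\rho(G,M^*)$. For a partition $P$, let $\mathrm{loss}(P)$ be the number of edges of $G$ that lie inside a cluster of $M^*$ but join different classes of $P$.

We use the weak regularity lemma in its deterministic form.

**Lemma 1.** [12, 13] *For every $\alpha>0$, the vertices of an $N$-vertex graph can be partitioned into cells $V_1,\dots,V_t$, with $t$ bounded in terms of $\alpha$, so that for some numbers $d_{rs}\in[0,1]$ every vertex set $X$ satisfies*
$$\Big|e(X)-\tfrac12\sum_{r,s}d_{rs}|X\cap V_r||X\cap V_s|\Big|\le\alpha N^2 .$$
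*The partition can be found deterministically in time $N^{O(1)}$ times a function of $\alpha$.*

**Lemma 2.** *Fix $q$ and $\beta>0$. Given an $N$-vertex graph and integers $b(v,i)$, consider ordered partitions $X=(X_1,\dots,X_q)$ of its vertices, with empty classes allowed. Put $b(X)=\sum_i\sum_{v\in X_i}b(v,i)$. The following problems can be solved deterministically with additive error $\beta N^2$.*

*(a) Maximize $b(X)+\sum_{i<q}e(X_i)$ with all $|X_i|$ prescribed. This takes polynomial time.*

*(b) Minimize $b(X)+\sum_i\big(\binom{|X_i|}2-2e(X_i)\big)$. This takes a fixed polynomial time multiplied by a function of $q$ and $\beta$.*

*Proof.* Apply Lemma 1 with $\alpha$ a small multiple of $\beta/q$. For (a), try all tables of values $|X_i\cap V_s|$. For (b), try for each entry of the table all intervals of a grid with step $\alpha N/t$. In each trial, optimize $b(X)$ by a minimum cost flow. Two partitions that fit the same trial have nonlinear terms differing by $O(q\alpha N^2)$. ∎

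The next lemma determines our constant. Put $\gamma=1.344$ and $\eta=0.013$. A *signed triangle* has three sides $a,b,c\in[0,1]$, each marked $+$ or $-$, such that the sum of any two sides exceeds the third by at most 1. For a side $a$ define
$$(m_a,\ell_a)=\begin{cases}(\min\{1,\,1.25a\},\ 1-a)&\text{if $a$ is marked }+,\\ (\max\{0,\,a-\eta\},\ a)&\text{if $a$ is marked }-.\end{cases}$$
With brackets denoting indicators, put
$$B_c=\ell_c\max\{m_a,m_b\},\qquad S_c=[c\text{ is }+]\;c\,|m_a-m_b|,$$
$$R_c=[c\text{ is }-]\min\{m_a,m_b\},\qquad K_c=[a,b\text{ are }+]\,(\min\{a,b,c\}-ab).$$
Let $B,S,R,K$ be the sums of these quantities over the three sides.

**Lemma 3.** *Every signed triangle satisfies $R\le231B$ and $B-\gamma S\ge K$.*

*Proof.* Suppose $R_c>0$. If $a$ or $b$ is marked $-$, that side exceeds $\eta$. Otherwise $\ell_a+\ell_b+\ell_c=2-a-b+c\ge1$. In both cases $B\ge(\ell_a+\ell_b+\ell_c)R_c\ge\eta R_c$. Hence $R\le3B/\eta\le231B$.

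We now show that $\Psi=B-\gamma S-K\ge0$. If no side is marked $+$, then $\Psi=B\ge0$.

**Case 1: only $c$ is marked $+$.** Let $a\le b$ and $d=m_b-m_a$, so that $d\le b-a\le1-c$. We may assume $d>0$. Then $b\ge d+\eta$, and
$$\Psi\ge(1-c)d+bm_c-\gamma cd\ge d(1-2.344c+m_c)+\eta m_c .$$
The coefficient of $d$ is positive for $c\le0.8$. If it is negative, then $m_c=1$, and with $x=1-c$ we get
$$\Psi\ge x(2.344x-0.344)+\eta\ge0.013-0.344^2/9.376>0 .$$

**Case 2: only $a$ is marked $-$.** Let $b\le c$ and $s=b+c$, so that $a\ge s-1$. First suppose $a\le b$. Then
$$\Psi=a(m_c-1)+(1-2.344c)m_b+(1-2.344b)m_c+\gamma sm_a+bc .$$

- Let $c\le0.8$. Using $m_a\ge a-\eta$, $bc\le s^2/4$ and $c\ge s/2$, we obtain
$$\Psi\ge1.2325s-1.215s^2+a(1.969s-1).$$
If $1.969s<1$, then $a\le s/2$ gives $\Psi\ge s(0.7325-1.215s)\ge0$. Otherwise $a\ge s-1$ gives $\Psi\ge0.754s^2-1.7365s+1$. This is positive because $1.7365^2<3.016$.
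- Let $b\le0.8\le c$. Then $\Psi\ge1-1.094b-1.93bc+\gamma s(s-1.013)$. This bound increases with $c$. At $c=0.8$ it is at least $1.344b^2-1.85b+0.77>0$.
- Let $b\ge0.8$. Then $\Psi\ge1-\gamma s(2.013-s)\ge1-\gamma\cdot1.6\cdot0.413>0$.

Now suppose $a>b$, so that $K=b(1-c)$. If $m_a\le m_b$, lowering $a$ to $b$ does not increase $\Psi$ and gives a triangle already treated. So let $m_a>m_b$. Then $m_b=1.25b$ and $B_c\ge K$, whence
$$\Psi\ge am_c+(1-b)\max\{m_a,m_c\}-\gamma S .$$

- Let $m_a\le m_c$. Since $bm_c\le cm_b$, we have $S\le(c-b)m_a\le\min\{ca,(1-a)m_c\}\le m_c/2$. Thus $\Psi\ge m_c(1-\gamma/2)\ge0$.
- Let $m_a>m_c$. Then $c<0.8$ and $\Psi\ge m_a(1+0.25c-\gamma s)+3.36bc$. This bound is affine in $m_a\in[0,1]$ and nonnegative at $m_a=0$. At $m_a=1$ it is affine in $b\in[0,c]$, with positive end values $1-1.094c$ and $1-2.438c+3.36c^2$.

**Case 3: all sides are marked $+$.** For $a\le b\le c$,
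$$\Psi=(1-c)m_b+(2-a-b)m_c+ab+bc+ca-3a-\gamma\big(c(m_b-m_a)+b(m_c-m_a)+a(m_c-m_b)\big).$$

- Let $a\ge0.8$. Then $\Psi=(1-a)(1-b)+(1-a)(1-c)+(1-b)(1-c)+(b-a)+(c-a)\ge0$.
- Let $b\le0.8\le c$, and put $d=b-a\le1-c\le0.2$. Then
$$\Psi=Q+(c-0.8)(0.75a-1.93d),\qquad Q=2-3.2a-2.638b+4.36ab .$$
The function $Q$ is affine in $b$. At $b=a$ it equals $4.36a^2-5.838a+2$, and at $b=a+0.2$ it equals $4.36a^2-4.966a+1.4724$. Both exceed $0.04$. Hence $\Psi\ge0.04-1.93d(0.2-d)>0$.
- Let $a\le0.8\le b$. Then $a\ge0.6$, and both $\partial\Psi/\partial b$ and $\partial\Psi/\partial c$ are at least $a-0.2-\gamma(1-1.25a)>0$. Lowering $b$ and $c$ to $0.8$ leads to the preceding case.
- Let $c\le0.8$. Then $\Psi=1.25b+2.5c-3a-4.86bc+4.36ab-0.25ac$. For fixed $b$, the pair $(a,c)$ ranges over the polygon $0\le a\le b\le c\le0.8$, $c-a\le1-b$. The function $\Psi$ is affine in $a$ and concave along each side, so its minimum is attained at a vertex. Vertices with $c=0.8$ were treated above. The other possible vertices are listed below, and all their values are nonnegative.

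| $(a,c)$ | $\Psi$ |
|---|---|
| $(b,b)$ | $0.75b(1-b)$ |
| $(0,b)$, where $b\le1/2$ | $b(3.75-4.86b)$ |
| $(2b-1,b)$ | $(1-b)(3-3.36b)$ |
| $(0,1-b)$ | $4.86b^2-6.11b+2.5$ |

This completes the proof. ∎

### 2.2 Partitioning Procedure

A *fractional clustering* is a symmetric matrix $p\in[0,1]^{V\times V}$ such that $p_{uv}+p_{vw}-p_{uw}\le1$ for all $u,v,w$, and $p_{uv}=1$ whenever $u,v$ lie in one block (including $u=v$). It follows that $p_{uv}$ depends only on the blocks of $u$ and $v$. Put
$$\mathrm{cost}(p)=\sum_{uv\in E}(1-p_{uv})+\sum_{uv\notin E}p_{uv},$$
where the sums run over unordered pairs of distinct vertices. Let $\mathrm{loss}(P,p)$ be the sum of $p_{uv}$ over the edges joining different classes of $P$. The 0–1 matrix $p^*$ of $M^*$ satisfies $\mathrm{cost}(p^*)=\mathrm{OPT}$ and $\mathrm{loss}(P,p^*)=\mathrm{loss}(P)$.

For $u,v$ in different blocks $X,Y$, put $d_{uv}=e(X,Y)/(|X||Y|)$. Within a block put $d_{uv}=1$. For $U\subseteq V$ and $w\in U$, consider the inequality
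$$\sum_{(u,v)\in U^2}d_{uw}d_{vw}\min\{p_{uv},p_{uw},p_{vw}\}\ \ge\ \sigma^2,\qquad\text{where }\sigma=\sum_{u\in U}d_{uw}p_{uw}.\tag{1}$$
It holds with equality for $p^*$.

**Lemma 4.** *Given a rational fractional clustering $p$, one can find in polynomial time either a violated inequality (1) or an admissible partition $P$ with*
$$\mathrm{loss}(P,p)\le0.7445\,\mathrm{cost}(p),\qquad\rho(G,P)\le2\cdot10^6\,\mathrm{cost}(p).$$

*Proof.* Put $\xi=10^{-6}$ and $\ell_{uv}=d_{uv}(1-p_{uv})+(1-d_{uv})p_{uv}$. We remove the classes of $P$ one at a time. Let $U$ be the union of the remaining blocks, and stop if (1) fails for some $w\in U$. For a union of blocks $T\subseteq U$, define
$$\mathrm{gain}(T)=(1+231\xi)\sum_{\substack{\{u,v\}\subseteq U\\ \{u,v\}\cap T\ne\emptyset}}\ell_{uv}\;-\;\gamma\sum_{u\in T,\ v\in U\setminus T}d_{uv}p_{uv}\;-\;\xi\sum_{\{u,v\}\subseteq T}(1-d_{uv}).$$

Choose $w\in U$ and $\tau\in(0,1]$ uniformly at random. Independently for each block in $U$, mark the number $a=p_{uw}$ by $+$ with probability $d_{uw}$ and by $-$ otherwise, where $u$ is any vertex of the block. Include the block in $T$ if $\tau\le m_a$. The block of $w$ is always included.

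Let $g(u,v\mid w)$ be the expected contribution of the pair $u,v$ to the gain, given $w$. For $(u,v,w)\in U^3$, consider the triangle $a=p_{vw}$, $b=p_{uw}$, $c=p_{uv}$. Mark its sides $+$ independently with probabilities $d_{vw},d_{uw},d_{uv}$. Then
$$g(u,v\mid w)\ge\mathbb E\big[(1+231\xi)B_c-\gamma S_c-\xi R_c\big].$$
Indeed, equality holds if $u,v$ lie in different blocks. Otherwise the left side is zero and $B_c=R_c=0$.

Sum over $U^3$. The three sides play symmetric roles in this sum, so Lemma 3 and (1) give
$$2|U|\;\mathbb E\,\mathrm{gain}(T)\ge\sum_{(u,v,w)\in U^3}\mathbb E K_c\ge0 .$$
Try every $w$ and the $O(n)$ essentially different values of $\tau$, and fix the marks by conditional expectations. This finds a nonempty $T$ with nonnegative gain, which becomes the next class.

Let $r$ be the number of nonadjacent pairs that lie in one class of $P$ but in different blocks. Adding the gains of all classes gives
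$$\gamma\,\mathrm{loss}(P,p)+\xi r\le(1+231\xi)\,\mathrm{cost}(p).$$
This proves the first bound. At most $\mathrm{cost}(p)+\mathrm{loss}(P,p)$ edges join different classes, and at most $\mathrm{cost}(p)$ nonadjacent pairs lie inside seeds. The second bound follows. ∎

Put $\Delta=(n!)^2$. A *linearization* of (1) replaces each minimum by one of its arguments, and replaces $\sigma^2$ by $\big((2j+1)\Delta\sigma-j(j+1)\big)/\Delta^2$ for an integer $0\le j\le n\Delta$.

For $p^*$ the number $\Delta\sigma$ is an integer, so $(\Delta\sigma-j)(\Delta\sigma-j-1)\ge0$, and every linearization holds. If $p$ violates (1), it also violates the linearization given by the minimizing arguments and $j=\lfloor\Delta\sigma\rfloor$.

**Procedure Partition.**

**Input:** graph $G$ and seeds $Z_1,\dots,Z_k$.

**Output:** a list of admissible partitions.

**Step 1.** For each $\Gamma=0,\dots,\binom n2$, consider the following linear system in $p$:

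1. $p$ is a fractional clustering, $\mathrm{cost}(p)\le\Gamma$, and all linearizations of (1) hold;
2. $\mathrm{loss}(P,p)\ge\lfloor0.7445\,\Gamma\rfloor+1$ for every admissible $P$ with $\rho(G,P)\le2\cdot10^6\,\Gamma$.

**Step 2.** Run the ellipsoid method on this system. To separate a point, check that it is a fractional clustering of cost at most $\Gamma$, and if so apply Lemma 4.

**Step 3.** Return all partitions produced during separation.

**Lemma 5.** *The procedure runs in polynomial time. Its list contains a partition $P$ with $\mathrm{loss}(P)\le0.7445\,\mathrm{OPT}$ and $\rho(G,P)\le2\cdot10^6\,\mathrm{OPT}$.*

*Proof.* All inequalities have polynomial encoding length, and the separation routine finds a violated one for every rational point. So the ellipsoid method [16] reports infeasibility after polynomially many calls. The inequalities it received are already inconsistent, since the same run is valid for the system consisting of them alone.

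For $\Gamma=\mathrm{OPT}$, the matrix $p^*$ satisfies the first group of constraints. It must therefore violate a received inequality of the second group. Since $\mathrm{loss}(P)$ is an integer, the corresponding $P$ has the required properties. ∎

### 2.3 Packing Procedure

Fix an admissible partition $P$, whose classes we call *parts*, and a rational $\delta\in(0,0.01]$. Put $\Phi=\mathrm{OPT}+\rho(G,P)$. Constants hidden in $O(\cdot)$ are absolute. We shall find a feasible solution of cost at most $\mathrm{OPT}+2\,\mathrm{loss}(P)+O(\delta)\Phi$.

A *plan* $(I,M)$ consists of a feasible solution $M$ and an admissible partition $I$ that refines both $M$ and $P$. The classes of $I$ are *items*.

- An item is *anchored* if it contains a seed, and *loose* otherwise.
- An item is *trivial* if it is a block. A trivial loose item is a *grain*.
- A *cross pair* consists of two vertices in the same cluster of $M$ but in different items.

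The value of a plan is
$$\mathrm{val}(I,M)=\rho(G,I)+\rho(I,M)=|E|+\sum_{C\in M}\binom{|C|}2-2\sum_{x\in I}e(x).\tag{2}$$
Here $\rho(I,M)$ counts the cross pairs, and $\mathrm{val}(I,M)\ge\rho(G,M)$. Splitting items raises the value by at most twice the number of newly separated pairs. Intersecting the parts with the clusters of $M^*$ gives a plan of value $\mathrm{OPT}+2\,\mathrm{loss}(P)\le2\Phi$.

For a part $W$, let $D_W(I)$ be the number of nonadjacent pairs in $W$ plus the number of pairs in $W$ separated by $I$. Then
$$\sum_WD_W(I)\le\rho(G,P)+\rho(P,I)\le2\rho(G,P)+\mathrm{val}(I,M).\tag{3}$$

A part $W$ is *clean* if $|W|\ge2$, its seeds have at most $\delta^2|W|$ vertices in total, and it contains at most $\delta^2|W|^2$ nonadjacent pairs. Other parts are *dirty*. If $W$ is dirty, $|W|\ge2$, and $Y$ is the union of its loose items, then
$$D_W(I)\ge\delta^2|W||Y|.\tag{4}$$
Indeed, either the nonadjacent pairs suffice, or each vertex of $Y$ is separated from more than $\delta^2|W|$ seed vertices.

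A partition of $W$ into items is *simple* if it satisfies the appropriate condition below.

- If $W$ is clean, one item contains at least $(1-\delta)|W|$ free vertices, and all other items are trivial. The large item is called the *main* item.
- If $W$ is dirty, every nontrivial item has at least $\delta|W|$ vertices and contains no seed smaller than $\delta^3|W|$.

Given an integer $L$, a part is *small* if it has fewer than $\delta L$ vertices.

**Lemma 6.** *There are an integer $L\in[1,n]$ and a plan $(I,M)$ of value at most $\mathrm{OPT}+2\,\mathrm{loss}(P)+O(\delta)\Phi$ with the following properties.*

*(i) All items in small parts are trivial, and $I$ is simple on every other part.*

*(ii) Every cluster has at least $L$ vertices. A cluster with more than $4L$ vertices is either a single item, or consists of one loose item and a seed of size at most $L$.*

*Proof.* Start with a plan of minimum value. We claim that every clean part $W$ has an item larger than $(1-\delta/2)|W|$. Suppose not, and let $F$ be the set of free vertices of $W$. The number $s$ of separated pairs in $F$ satisfies
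$$s\ge\tfrac12(1-\delta^2)(\delta/2-\delta^2)|W|^2>4\delta^2|W|^2 .$$
Make $F$ one item and each seed of $W$ a separate item. Move $F$ to a cluster $C$ minimizing $|C\setminus F|$. The first sum in (2) grows by at most $s$, and the second grows by at least $s-2\delta^2|W|^2$. The value therefore decreases, a contradiction.

Next, in each dirty part $W$, split every seed smaller than $\delta^3|W|$ off its item. By (4), the number of newly separated pairs is at most $\delta$ times the new value of $D_W$. Hence it is at most $2\delta$ times the old value.

Then, in every part $W$, break all items smaller than $\delta|W|$ into blocks. Each vertex of such an item was already separated from at least $(1-\delta)|W|$ vertices of $W$. So again at most $2\delta D_W$ pairs become separated. The plan is now simple on all parts, and by (3) its value has grown by $O(\delta)\Phi$.

Replace it by a plan of minimum value among those that are simple on all parts. Let $L$ be the size of its smallest cluster. Every loose item $x$ in a cluster $C$ satisfies $|C\setminus x|\le L$, since otherwise moving $x$ to a smallest cluster would lower the value.

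Suppose that $|C|>4L$ and $C$ is not a single item. Then $C$ has a loose item $x$ with $|x|>3L$, and hence no other loose item. Let $Y$ be the set of free vertices in its anchored item, and suppose $Y\ne\emptyset$. Move $Y$ to a smallest cluster, as one item if its part is clean and as grains otherwise. The plan stays simple. The first sum in (2) drops by more than $2L|Y|$, and the second drops by at most $L|Y|$. This contradiction proves (ii).

Finally, break all items in small parts into blocks, which preserves (ii). Each vertex of a small part was in at least $(1-\delta)L$ cross pairs, and it is in at most $\delta L$ newly separated pairs. So the value grows by $O(\delta)\Phi$. ∎

Fix $L$ and $(I,M)$ from Lemma 6. From now on, only clean parts that are not small have main items. Let $I^\circ$ be obtained from $I$ by splitting the seed off each anchored main item. The resulting loose main item $x$ and its seed $Z$ form a *fused pair*. With $\varphi(x,Z)=|x||Z|-2e(x,Z)$, we have
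$$\rho(G,I)=\rho(G,I^\circ)+\sum_{\text{fused }(x,Z)}\varphi(x,Z).\tag{5}$$

**Lemma 7.** *For each part $W$ one can compute in polynomial time, without knowing $I$, a list of simple partitions of $W$ whose main items are loose. If $W$ is not small, some member of the list has the following properties. Its items correspond bijectively to those of $I^\circ$ in $W$, with the same sizes and seeds, and they contain in total at most $\delta D_W(I)$ fewer edges.*

*Proof.* Let $F$ be the set of free vertices of $W$. We generate two families of candidates and keep those of the required form.

Suppose first that $W$ is clean, or that $I^\circ$ has an item in $W$ larger than $(1-\delta)|W|$. Then all items in $W$ except the largest one, $x$, are trivial. Try each possible seed $Z$ of $x$, including $Z=\emptyset$, and each possible value $g=|F\setminus x|$. Remove from $F\cup Z$ the $g$ free vertices with the fewest neighbors in $F\cup Z$.

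Removing a set $Y$ deletes as many edges as the sum of its degrees in $F\cup Z$, minus $e(Y)$. So in the correct trial the deficit is at most $g^2/2\le\delta g|x|\le\delta D_W(I)$.

In the remaining case $W$ is dirty and $D_W(I)\ge\delta|W|^2/2$. There are at most $1/\delta$ nontrivial items. Try all choices of their sizes and seeds, and apply Lemma 2(a) to $G[F]$ with $\beta=\delta^2/2$. The last class collects the grains, and $b(v,i)$ is the number of neighbors of $v$ in the seed of the $i$th item, or zero if there is no such seed. ∎

Call a partition into items *standard* if it satisfies (i) and all its main items are loose. Thus $I^\circ$ is standard.

**Ranks and profiles.** The *nominal size* of a main item is the size of its part. For other items it is their own size. An item of nominal size $s$ that is not a grain has *rank* "tiny" if $s<\delta^4L$, rank "huge" if $s>L/\delta^3$, and rank $\lfloor\log_{1+\delta}s\rfloor$ otherwise. The number of ranks is bounded in terms of $\delta$.

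In a standard partition, every nontrivial item has at least $\delta^2L$ vertices, and the tiny items are exactly the seeds smaller than $\delta^4L$.

The *profile* of a standard partition $J$ records the number of grains and the numbers of loose and of anchored items of each rank. Let $g_W(J)$ be the number of grains in $W$, and put
$$\mathrm{pen}(J)=2L\sum_{\substack{x\text{ huge and loose}\\ \text{in a dirty part}}}|x|\ +\ \delta^2\sum_{W\text{ clean, not small}}|W|\,g_W(J).$$

A dirty part containing a huge item has $L<\delta^3|W|$, so by (4) it contributes at most $2\delta D_W(I)$ to $\mathrm{pen}(I^\circ)$. The same bound holds for a clean part, because its grains are separated from its main item. By (3),
$$\mathrm{pen}(I^\circ)=O(\delta)\Phi.\tag{6}$$

**Types of clusters.** A cluster of $M$ is *special* if it contains a huge loose item of $I^\circ$. By (ii), it is either a fused pair, or such an item together with a seed of size at most $L$. All other clusters are *ordinary*. The *type* of an ordinary cluster $C$ records:

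- whether $C$ contains a fused pair;
- the rank of the main item of that pair if there is one, and the rank of the anchored item otherwise;
- the number of unfused loose items of each rank;
- if the anchored item is an unfused tiny seed $Z$, the number $j=\lfloor\log_{1+\delta}|C\setminus Z|\rfloor$.

By (ii), a cluster has at most $4/\delta^2$ loose items other than grains, and in the last entry $L/2\le|C\setminus Z|\le L/\delta^3$. So for each $L$, the number of possible types is bounded in terms of $\delta$.

**Procedure Pack.**

**Input:** graph $G$, the seeds, and an admissible partition $P$.

**Output:** a feasible solution.

**Step 1.** Try every $L\in\{1,\dots,n\}$ and every profile. Consider the standard partitions with this profile that use the lists of Lemma 7 on all parts that are not small. By dynamic programming over the parts, find one, $J$, minimizing $\rho(G,J)+\mathrm{pen}(J)$.

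**Step 2.** Try every multiset of at most $k$ types. For each member, create an empty cluster with a *place* for every unfused item that the type records. Each place is anchored or loose and has a rank.

Form a bipartite graph. One side contains the anchored items of $J$ and the loose places. The other side contains the loose items of $J$, except grains, and the anchored places. Its edges, possibly parallel, join:

- (a) an item to a place of the same kind and rank, with weight $(1+3\delta)(1+\delta)^{j+1}|Z|$ if the item is a tiny seed $Z$ and the type records $j$, and with weight 0 otherwise;
- (b) a huge loose item $x$ to an anchored item $y$ with $|y|\le2L$, with weight $|x||y|$;
- (c) a main item $x$ to a seed $Z$ of the same part, with weight $\varphi(x,Z)$.

Find a perfect matching of minimum weight.

**Step 3.** Put the items into their matched places. Each matched pair of kind (b), and each pair of kind (c) with a huge main item, forms a new cluster. Give the other pairs of kind (c), one each, to the clusters whose types require a fused pair of that rank. Add the grains one by one, each to a currently smallest cluster.

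**Step 4.** Ignore the trials in which some step is impossible, and return the solution nearest to $G$.

**Lemma 8.** *For fixed $\delta$, the procedure runs in polynomial time and returns a feasible solution of cost at most $\mathrm{OPT}+2\,\mathrm{loss}(P)+O(\delta)\Phi$.*

*Proof.* There are polynomially many profiles and multisets of types. Both the profile and the objective of Step 1, apart from the constant $|E|$, are sums over the parts. This gives the time bound.

Consider the trial with the correct $L$, the profile of $I^\circ$, and the types of the ordinary clusters of $M$. Lemma 7 supplies a candidate with the same item sizes, profile and penalty as $I^\circ$. By (3) and (6),
$$\rho(G,J)+\mathrm{pen}(J)\le\rho(G,I^\circ)+O(\delta)\Phi.\tag{7}$$

*A light perfect matching exists.* Since the profiles agree, there is a bijection $x\mapsto x'$ from the items of $I^\circ$ to those of $J$ that preserves kinds and ranks and maps grains to grains. We choose it to fix all tiny seeds and all seeds in clean parts, and to send each main item to the main item of the same part.

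Match the images as $M$ prescribes. Use edges (c) for fused pairs, edges (b) for unfused special clusters, and edges (a) for the rest. The required edges (b) exist, since a seed $y$ with $|y|\le L$ has $|y'|\le(1+\delta)|y|$. This matching is perfect.

Let $X_1$ be the number of cross pairs of $(I,M)$ that lie in a special cluster or meet an unfused tiny seed. Let $X_0$ count the other cross pairs. The weights are bounded as follows.

- The edges (a), together with the edges (b) at main items, weigh at most $(1+O(\delta))X_1$.
- The other edges (b) weigh at most the first term of $\mathrm{pen}(J)$.
- For an edge (c) in a part $W$,
$$\varphi(x',Z)-\varphi(x,Z)\le|x\triangle x'|\,|Z|\le\delta^2|W|\big(g_W(I^\circ)+g_W(J)\big).$$

By (5) and (6), the minimum weight $\omega$ of a perfect matching satisfies
$$\omega\le(1+O(\delta))X_1+\rho(G,I)-\rho(G,I^\circ)+\mathrm{pen}(J)+O(\delta)\Phi.\tag{8}$$

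*The computed matching gives a good plan.* Fix a rank other than huge. In every perfect matching, the number of edges (c) at main items of this rank equals the number of loose items of this rank minus the number of loose places of this rank. This is exactly the number of fused pairs that the types require, so Step 3 can be carried out.

Every resulting cluster contains exactly one seed, so the resulting partition $M'$ is feasible. Unite the two items of each matched pair of kind (c). This turns $J$ into a partition $I'$ such that $(I',M')$ is a plan. The difference $\rho(G,I')-\rho(G,J)$ is the total weight of the matched edges (c).

By convexity, the greedy placement of grains minimizes the first sum in (2). We may therefore bound the value using any other placement. Pair the clusters created in Step 2 with the ordinary clusters of $M$ of the same type, and give each as many grains as its partner. This uses all grains.

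Partner clusters now have corresponding items in $I'$ and $I$. Their sizes differ by a factor of at most $(1+\delta)/(1-\delta)\le1+3\delta$, with two exceptions. Unfused huge anchored items are alone in their clusters by (ii). Unfused tiny seeds meet at most as many cross pairs as the weights of their edges (a).

The remaining cross pairs in these clusters number at most $(1+3\delta)^2X_0$. The cross pairs in the new clusters of Step 3 are counted exactly by the weights of the edges (b). Using (7) and (8), we obtain
$$\rho(G,M')\le\rho(G,J)+\omega+(1+3\delta)^2X_0\le\rho(G,I)+(1+O(\delta))(X_0+X_1)+O(\delta)\Phi.$$
The right side is $\mathrm{val}(I,M)+O(\delta)\Phi$, and Lemma 6 finishes the proof. ∎

### 2.4 2.49-Approximation Algorithm for Problem SSGC$_k$

Fix an absolute constant $\delta$ so small that the error term in Lemma 8 is at most $10^{-10}\,\Phi$.

**Algorithm A$_1$.**

**Input:** graph $G$ and seeds $Z_1,\dots,Z_k$.

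**Output:** a feasible solution $M_1$.

**Step 1.** Run procedure Partition.

**Step 2.** Run procedure Pack on every partition in its list. Return the best solution $M_1$ found.

**Theorem 1.** *Algorithm A$_1$ is deterministic, and its running time is bounded by a polynomial in $n$ that does not depend on $k$. For every instance of SSGC$_k$,*
$$\rho(G,M_1)\le2.49\,\rho(G,M^*).$$

*Proof.* The time bound follows from Lemmas 5 and 8. Applying Lemma 8 to the partition guaranteed by Lemma 5 gives
$$\rho(G,M_1)\le\big(1+2\cdot0.7445+10^{-10}(1+2\cdot10^6)\big)\mathrm{OPT}\le2.49\,\mathrm{OPT}.\qquad∎$$

### 2.5 Approximation Scheme for Fixed $k$

Consider a labeling $f:V\to\{1,\dots,k\}$. Let $c_f(v,j)$ be the number of neighbors $u$ of $v$ with $f(u)\ne j$, plus the number of non-neighbors $u\ne v$ with $f(u)=j$.

**Algorithm A$_2$.**

**Input:** graph $G$, seeds $Z_1,\dots,Z_k$, and $\varepsilon>0$.

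**Output:** a feasible solution $M_2$.

**Step 1.** Run A$_1$. Put $\Gamma=\rho(G,M_1)$ and $h=2\sqrt{k\Gamma}$.

**Step 2.** For each of the $k^k$ labelings $f$ that are constant on the clusters of $M_1$, perform Steps 2.1 and 2.2.

**Step 2.1.** Assign each seed $Z_j$ to cluster $j$. Assign a free vertex $v$ to cluster $j$ if $c_f(v,j)+2h<c_f(v,j')$ for all $j'\ne j$. Let $T$ be the set of unassigned vertices.

**Step 2.2.** Up to an additive constant, the cost of a completion has the form in Lemma 2(b) for $G[T]$. Complete the assignment by that lemma with $\beta=\varepsilon/(640k^3)$.

**Step 3.** Return the best solution $M_2$ found.

**Theorem 2.** *Algorithm A$_2$ is deterministic and runs in time $\kappa(k,\varepsilon)\,n^{O(1)}$ for some function $\kappa$. For every instance of SSGC$_k$,*
$$\rho(G,M_2)\le(1+\varepsilon)\,\rho(G,M^*).$$

*Proof.* The time bound follows from Theorem 1 and Lemma 2(b). Let $f^*$ be the labeling of $M^*$, with clusters $C^*_1,\dots,C^*_k$.

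Consider the trial in which $f$ gives each cluster of $M_1$ its most frequent $f^*$-label. Suppose $f$ and $f^*$ differ on $r_i$ vertices of the $i$th cluster of $M_1$. Then $M^*$ separates at least $r_i^2/2$ pairs of that cluster. Hence $\sum_ir_i^2\le2\rho(M_1,M^*)\le4\Gamma$, and so $\sum_ir_i\le h$. Consequently $|c_f(v,j)-c_{f^*}(v,j)|\le h$ for all $v$ and $j$.

For a free vertex $v$, the label $f^*(v)$ minimizes $c_{f^*}(v,\cdot)$. So every assignment made in Step 2.1 agrees with $f^*$.

Put $t_i=|T\cap C_i^*|$ and let $v\in T\cap C_i^*$. Since $v$ was not assigned, some $j\ne i$ satisfies $c_{f^*}(v,j)\le c_{f^*}(v,i)+4h$. Each other vertex of $C_i^*\cup C_j^*$ is counted in one of these two numbers, so their sum is at least $t_i$. Thus $c_{f^*}(v,i)\ge t_i/2-2h$.

If $t_i>8h$, summing over $v\in T\cap C_i^*$ gives $2\,\mathrm{OPT}\ge t_i^2/4>64k\Gamma$, which is impossible. Therefore $|T|\le8kh$, that is, $|T|^2\le256k^3\Gamma$. The error in Step 2.2 is at most $0.4\,\varepsilon\Gamma\le\varepsilon\,\mathrm{OPT}$. ∎

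Both theorems apply in particular to SGC$_k$. A simple reduction extends Theorem 1 to the unlabeled problem and shows that Theorem 2 cannot hold in polynomial time for unbounded $k$.

**Corollary 1.** *When $k$ is part of the input, GC$_{\le k}$ has a deterministic polynomial time 2.49-approximation algorithm, and SGC$_k$ has no polynomial time approximation scheme unless P = NP.*

*Proof.* Let $H$ be an $N$-vertex instance of GC$_{\le k}$ with $k\le N$ and optimum $\mathrm{OPT}_H$. Replace each vertex by a clique of size $s$, and join two cliques completely if their vertices were adjacent. Add $k$ isolated vertices as seeds. The new optimum is at most $s^2\,\mathrm{OPT}_H+sN$.

Given a feasible solution of cost $c$, choose a random representative of each clique. This partitions $H$ into at most $k$ clusters at expected cost at most $c/s^2$, and conditional expectations remove the randomness. So ratio $r$ for SGC$_k$ yields cost at most $r(\mathrm{OPT}_H+N/s)$ for $H$.

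For $r=2.49$ and $s=250N$, the additive term is below $0.01$. It can be dropped because costs are integers.

For $r=1+\varepsilon$, $s=\lceil N/\varepsilon\rceil$ and $\varepsilon\le1/2$, integrality gives cost at most $(1+\varepsilon)^2\,\mathrm{OPT}_H$. With $k=N$ this would be an approximation scheme for unrestricted graph clustering, which is APX-hard [7]. ∎
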